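# Linear statistics at the edge of β-random matrices beyond the rate function: precise large deviations for soft walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a_i$ be the Airy$_\beta$ point process and $\mathsf L=t\sum_i\phi(u+t^{-2/3}a_i)$. Krajenbrink and Le Doussal predicted the rate function in $\log\mathbb E\,e^{-\mathsf L}\simeq-t^2\Sigma$. We obtain the asymptotics of $\mathbb E\,e^{-\mathsf L}$ itself, for every $\beta>0$ and fixed $u$. *(i)* For smooth walls $\phi$ that decay rapidly at $-\infty$, are eventually nonnegative and nondecreasing, and have a nondegenerate saddle point equation, we prove an expansion to all orders in $1/t$. The coefficients of $t^2$, $t$ and $1$ are explicit. *(ii)* For the monomial walls $B(x)_+^\gamma$ with $\gamma\ge1$ and $B,u>0$, the same three terms hold with error $o(1)$, uniformly under a small logistic smoothing. *(iii)* For the Fermi wall with $u>0$ we find an additional logarithm, and the constant term. This applies to the Laplace transform of the critical half-space KPZ equation in its lower tail regime.

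---

The eigenvalues $E_i$ of the Gaussian $\beta$ ensemble have joint density proportional to $\prod_{i<j}|E_i-E_j|^\beta e^{-\beta N\sum_iE_i^2/4}$. As $N\to\infty$, the largest of the variables $N^{2/3}(E_i-2)$ converge jointly to the Airy$_\beta$ point process $a_1>a_2>\cdots$ [2]. Krajenbrink and Le Doussal [1] studied
$$Q_t[\phi]=\mathbb E\exp\Big(-t\sum_i\phi(u-b_i)\Big),\qquad b_i=-t^{-2/3}a_i,$$
the partition function of a Coulomb gas whose edge is pushed by a soft wall $\phi$. They derived $\log Q_t\simeq-t^2\Sigma$, with an explicit $\Sigma$, by four non-rigorous methods first developed for the Kardar–Parisi–Zhang (KPZ) equation [3–6].

Several rigorous results followed. Tsai [6] proved the order $t^2$ for the Fermi wall of the KPZ problem, for all $\beta$. Zhong [7] proved a large deviation principle on compact windows for integer $\beta$. For $\beta=2$ and walls of Fermi type, Riemann–Hilbert methods give $\log Q_t$ up to $O(1)$, in a wider range of $u$ than we consider [8,9]. The hard wall is the Tracy–Widom tail, whose expansion was recently obtained for all $\beta$ [10]. At finite $N$, complete expansions are known for fixed analytic potentials [11]. They do not apply here, since the wall reshapes the density in a window whose width $(t/N)^{2/3}$ tends to zero.

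In this Letter we go beyond the order $t^2$ for every $\beta>0$ and for general walls, including monomials that make the pushed density singular. All proofs are in the Supplementary material.

*The three coefficients.* Define
$$H(y)=y-\frac2{\beta\pi}\int_0^\infty\phi'(u-y-b)\frac{db}{\sqrt b}.\tag{1}$$
The saddle point equation of [1] reads $H(u_0)=0$, where $u_0$ is the pushed edge. When $H$ is increasing, set
$$r(y)=\int_0^1H'\big(y+v^2(u_0-y)\big)\,dv,\qquad\rho(y)=\frac{r(y)}\pi\sqrt{(y-u_0)_+},\qquad\ell=\log r.\tag{2}$$
The unperturbed density is $\rho_{\rm Ai}(y)=\pi^{-1}\sqrt{(y)_+}$. Let
$$\mathcal E(f,f)=\frac1{4\pi^2}\iint_{\mathbb R^2}\Big(\frac{f(u_0+p^2)-f(u_0+p'^2)}{p-p'}\Big)^2dp\,dp',$$
and define
$$\Sigma=\frac\beta8\int_{u_0}^\infty H^2(H'-1)\,dy,\qquad S=\int_{\mathbb R}(\rho\log\rho-\rho_{\rm Ai}\log\rho_{\rm Ai})\,dy,\tag{3}$$
$$\mathcal C=-\frac1{24}\ell(u_0)+\frac{(\beta-2)^2}{8\beta}\Big[\mathcal E(\ell,\ell)-\frac56\ell(u_0)\Big].\tag{4}$$
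An integration by parts gives $\Sigma=\frac\beta4\int_0^\infty x\,(H^{-1}(x)-x)\,dx$, which is the rate function of [1]. The terms $S$ and $\mathcal C$ are edge analogues of Dyson's entropy and of the corrections computed formally at finite $N$ in [12].

*Smooth walls.* Call $\phi\in C^\infty(\mathbb R)$ *admissible* if

- $\phi$ and its derivatives decay faster than any power at $-\infty$;
- $\phi\ge0$ and $\phi'\ge0$ on some half-line $[x_0,\infty)$;
- $H'>0$ on $\mathbb R$.

The last condition is the nondegenerate form of the uniqueness condition $\Omega_2$ of [1]. The wall need not be convex, monotone or positive. For instance, every small multiple of a function in $C_c^\infty$ is admissible, so the gas may also be pulled.

**Theorem 1.** *Let $\beta>0$, $u\in\mathbb R$, and let $\phi$ be admissible. There are coefficients $c_j$ such that, for every $n\ge0$, as $t\to\infty$,*
$$\log Q_t[\phi]=-t^2\Sigma+\Big(\frac\beta2-1\Big)tS+\mathcal C+\sum_{j=1}^nc_jt^{-j}+O(t^{-n-1}).$$

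The $c_j$ are computed by the recursion (S17). The exponential wall $\phi=e^x$ is admissible. For it $u_0=W$, where $We^W=2e^u/(\beta\sqrt\pi)$, and at $\beta=2$
$$Q_t=(1+W)^{-1/24}\,e^{-t^2(2W^3+9W^2+12W)/24}\,\big(1+O(1/t)\big).$$

Theorem 1 also gives the leading order on the whole class $\Omega_0$ of [1]. Indeed, a wall in $\Omega_0$ lies between its convolutions with mollifiers supported in $[0,\epsilon]$ and in $[-\epsilon,0]$. Both are admissible, with $H'\ge1$, and their rate functions tend to $\Sigma$.

*Monomial soft walls.* Let $\phi_0(x)=B(x)_+^\gamma$ and $\phi_\lambda=\phi_0*\psi_\lambda$, where $\psi_\lambda=\lambda^{-1}\psi(\cdot/\lambda)$ and $\psi(y)=1/(4\cosh^2(y/2))$. Write $\Sigma_\lambda,S_\lambda,\mathcal C_\lambda$ for the coefficients (3)–(4) of $\phi_\lambda$.

**Theorem 2.** *Let $\beta,B,u>0$ and $\gamma\ge1$. Then $\Sigma_0,S_0,\mathcal C_0$ are finite, and there is $\lambda_*>0$ such that, uniformly in $0\le\lambda\le\lambda_*$, as $t\to\infty$,*
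$$\log Q_t[\phi_\lambda]=-t^2\Sigma_\lambda+\Big(\frac\beta2-1\Big)tS_\lambda+\mathcal C_\lambda+o(1).$$

For $\lambda=0$ one has $r(u_0)=1+(\gamma-\frac12)u_0/(u-u_0)$. The case $\gamma=1$ is borderline: $\rho$ diverges logarithmically at $u$, yet $\mathcal E(\ell,\ell)$ is finite. For $\frac12<\gamma<1$ the density has a power divergence [1] and $\mathcal E(\ell,\ell)=\infty$, so the formula cannot extend to that range when $\beta\ne2$.

*Fermi wall and the KPZ equation.* For $\gamma=1$ we have $\phi_{1/t}(x)=Bt^{-1}\log(1+e^{tx})$. Put $z_0=u-u_0$ for the linear wall $\phi_0$. Then
$$\sqrt{z_0}=\frac{2B}{\beta\pi}(Y-1),\qquad Y=\sqrt{1+\frac{\beta^2\pi^2u}{4B^2}}.$$

**Corollary 3.** *For $\beta,B,u>0$ and $\gamma=1$, as $t\to\infty$,*
$$\begin{aligned}\log\mathbb E\prod_i\big(1+e^{tu+t^{1/3}a_i}\big)^{-B}={}&-t^2\Sigma_0+\Big(\frac\beta2-1\Big)tS_0-\frac{B^2}{6\beta}\log t+\mathcal C_0\\&-\frac{\pi B\sqrt{z_0}}6-\frac{B^2}{6\beta}\Big(\log\frac{2z_0}\pi-12\zeta'(-1)\Big)+o(1).\end{aligned}$$

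For $\beta=1$ and $B=\frac12$, the expectation equals $\mathbb E\exp(-\frac14e^{h(2t,0)+t/12+tu})$. Here $h$ solves the half-space KPZ equation with boundary parameter $-\frac12$ and narrow wedge initial data ([13], in the form [6, Eq. (1.8)]). The earlier results we know of for this tail are the order $t^2$ [6] and the bounds of [14].

The case $\beta=2$, $B=1$ provides two checks. It agrees with [9, Eq. (1.31)]. Moreover, as $u\to0$ the terms after $-t^2\Sigma_0$ become $-\frac18\log(ut^{2/3})+\frac1{24}\log2+\zeta'(-1)$, which is the Tracy–Widom expansion with its constant [15].

*Method.* We use loop equations as in [11,16], but directly for the infinite gas. Loop equations for the unperturbed Airy$_\beta$ process appear in [17], and our moment estimate adapts that of Bourgade, Mody and Pain [18]. The main difficulty is rigidity under a tilt of size $e^{ct^2}$ by a singular wall. We first show that the limiting loop equation has only one solution. This combines the square root formula of [19] with a maximum principle for counting functions, an idea used for the Dyson flow in [20]. A bootstrap in a norm that is Hölder at the singular point then gives rigidity. At $\gamma=1$ the bootstrap closes because the density diverges.

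In conclusion, the rate function of [1] is the first term of a complete expansion for admissible walls, and the first three terms survive down to the linear wall. We do not treat the corrections for $\gamma<1$, densities with several cuts, or uniformity as $u\to0$.

---

# Supplementary material

## 1. Mathematical preliminaries

We write $z=x+i\eta$ and state estimates for $\eta>0$; the lower half-plane follows by conjugation. Set
$$R_z(y)=\frac1{y-z},\quad\langle z\rangle=\sqrt{1+|z|^2},\quad\Theta=\frac{\langle z\rangle}\eta,\quad L=\log t,\quad\alpha=\frac1\beta-\frac12.$$
For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$. The norm $\|\cdot\|$ is that of $L^q$, for an arbitrary fixed even $q$. Constants in $\lesssim$ are uniform in large $t$ and over the families of Section 2.

Let $\mathcal A_\theta$ be the space of smooth functions for which all the seminorms $|f|_{\theta,k}=\max_{j\le k}\sup_y\langle y\rangle^{\theta+j}|f^{(j)}(y)|$ are finite. Let $\mathcal F$ be the space of $f$ with $f'\in\mathcal A_{3/2}$ and $f(+\infty)=0$.

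### 1.1 Helffer–Sjöstrand formula

Let $h(y)$ be $\langle y\rangle$ or $(\lambda^2+(y-u)^2)^{1/2}$. Suppose $|f^{(j)}|\le A(y)h(y)^{-j}$ for $j\le n+1$, with $A$ decaying like a power at infinity. Take a cutoff $\chi$ and put
$$\tilde f(z)=\chi(\eta/h(x))\sum_{j\le n}f^{(j)}(x)\frac{(i\eta)^j}{j!},\qquad d\omega_f=\pi^{-1}\bar\partial\tilde f\,d^2z.$$
Then $|\tilde f|\lesssim A$ and $\tilde f(w)=\int(w-z)^{-1}d\omega_f(z)$. In particular
$$f=\int R_z\,d\omega_f(z),\qquad|d\omega_f|\lesssim\frac{A(x)}{h(x)}\Big(\frac{|\eta|}{h(x)}\Big)^n1_{|\eta|\le h(x)}\,d^2z.\tag{S1}$$
We always take $n$ as large as needed. Note that
$$|R_z|_{\theta,k}\lesssim\langle z\rangle^{\theta-1}\Theta^{k+1}\qquad(0\le\theta\le1).\tag{S2}$$

### 1.2 Results on the Gaussian ensemble

Besides the convergence in [2], we use two results of [18]: Theorem 1.1 with Remark 1.3, and Corollary 1.6. For each $\beta>0$ there are $\tilde\eta,c,C>0$ such that, for all $N$ and $q$,
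$$\Big\|\sum_iR_z(E_i)-N\rho_{\rm sc}(R_z)\Big\|_q\le\frac{C\sqrt q}\eta\qquad(\eta\le\tilde\eta,\ |x|\le2+\eta),\tag{S3}$$
where $\rho_{\rm sc}$ is the semicircle law, and
$$\mathbb P\big(\max_i|E_i|>2+yN^{-2/3}\big)\le Ce^{-cy^{3/4}}\qquad(0\le y\le N^{2/3}).\tag{S4}$$

## 2. The pushed density

### 2.1 Two families of potentials

Put $\hat g(y)=\phi(u-y)/\beta$. We treat two families together.

- **(A)** The walls $\tau\phi$, with $0\le\tau\le1$ and $\phi$ admissible. After translating $\phi$ and $u$, we may assume $u\ge u_0+1$ for all $\tau$. We set $\lambda=1$ and $\sigma=\frac12$.
- **(B)** The walls $\phi_\lambda$, with $0<\lambda\le\lambda_*$ and $\lambda_*$ so small that $u-u_0$ is bounded below. We set $\sigma=\min(\gamma-1,\frac12)$. Here $H'\ge1$.

In both cases $d(z)=(\lambda^2+|z-u|^2)^{1/2}$.

Fix a large $y_0$. On $(-\infty,-y_0]$, multiply $\hat g'$ by a cutoff, so that the potential becomes constant. Then multiply the potential by a slowly varying cutoff. This construction is linear in $\phi$ and gives a Schwartz function $g$ with
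$$g=\hat g\ \text{ on }[-y_0,\infty),\qquad0\le g\le\hat g\ \text{ and }\ g'\le1\ \text{ on }(-\infty,-y_0].$$
From now on $H$ and $r$ are computed from $g$. They are unchanged on $[-y_0,\infty)$, and so are $u_0,\rho,\Sigma,S,\mathcal C$.

Away from $u$ the functions $g$ are bounded in the Schwartz class. Near $u$,
$$|g'|\lesssim1,\qquad|g^{(j)}|\lesssim d^{1+\sigma-j}\quad(j\ge2),\qquad\int_{|y-u|\le p}|g''|\lesssim p^\sigma.\tag{S5}$$

### 2.2 Stieltjes transform

Let
$$m(z)=-\sqrt{u_0-z}+\frac12\int_{u_0}^\infty\frac{H'(y)-1}{\sqrt{y-z}}\,dy.$$
Abel inversion of (1) gives $\frac12\int_y^\infty(H'(y')-1)(y'-y)^{-1/2}dy'=-g'(y)$. Therefore
$$m(y+i0)+g'(y)=-r(y)\sqrt{u_0-y-i0}\qquad(y\in\mathbb R).\tag{S6}$$
Since $\int_{u_0}^\infty(H'-1)=u_0$, we have $m=-\sqrt{-z}+O(|z|^{-3/2})$. Hence
$$m+\sqrt{-z}=(\rho-\rho_{\rm Ai})(R_z),\qquad\operatorname{Im}m=\rho(\operatorname{Im}R_z).$$
By (S6), the function $m^2+z+2\rho(g'R_z)$ is real on $\mathbb R$. It tends to zero at infinity, so it vanishes identically.

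We have $r\ge c>0$ on $\mathbb R$. On $[-y_0,\infty)$ this follows from $H'>0$. On $(-\infty,-y_0]$ it follows from (S6) and $g'\le1$, once $y_0$ is large. Consequently $\operatorname{Im}m\gtrsim\operatorname{Im}(-\sqrt{u_0-z})\gtrsim\eta\langle z\rangle^{-1/2}$.

The function $\operatorname{Re}(m+\sqrt{u_0-z})$ is bounded, because its boundary values are. Also $m$ is uniformly Hölder-$\frac12$ near $u_0$. With $a(z)=m(z)+g'(x)$, these facts give
$$|a(z)|+|z-u_0|^{1/2}\lesssim\operatorname{Im}m(z)\qquad(x\ge u_0).\tag{S7}$$

In family (B), let $\mathfrak n(z)$ be the multiple of $(z-u)^{\gamma-1}$ whose real part on $\mathbb R$ is $B\gamma\beta^{-1}(u-y)_+^{\gamma-1}$. For integer $\gamma$, use $(z-u)^{\gamma-1}\log(z-u)$ instead. By (S6), the real part of
$$A_\lambda=m-\mathfrak n*\psi_\lambda\tag{S8}$$
vanishes on a fixed interval around $u$, and it is uniformly bounded above that interval. By reflection, $A_\lambda$ extends analytically to a fixed disc, where it is uniformly bounded and converges as $\lambda\to0$. Thus, near $u$,
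$$|m^{(j)}|\lesssim d^{\sigma-j}\quad(j\ge1),\qquad\operatorname{Im}m\asymp\log(2+1/d)\quad\text{if }\gamma=1.\tag{S9}$$

### 2.3 The linearized operator

Define
$$\Xi\xi(y)=\big(g'+\operatorname{Re}m\big)(y)\,\xi(y)+{\rm p.v.}\!\int\frac{\xi(y')\rho(y')}{y-y'}dy',\qquad\Lambda f(y)=\frac1\pi\int_{u_0}^\infty\frac{f(y)-f(y')}{y-y'}\frac{dy'}{\sqrt{y'-u_0}}.$$
Partial fractions and (S6) give
$$\Xi R_z=(m(z)+g')R_z,\qquad\Lambda R_z=-\frac{R_z}{\sqrt{u_0-z}},\qquad\Xi(R_z/r)=-\sqrt{u_0-z}\,R_z.$$
By (S1) and (S2), $\Lambda$ maps $\mathcal A_{1/2}$ continuously into $\mathcal A_{3/4}$, and $\Xi(\Lambda f/r)=f$.

If $f$ is supported to the left of $u_0$, then $\Lambda f=-f/\sqrt{u_0-y}$ and the same identity holds. Every $f\in\mathcal F$ is an element of $\mathcal A_{1/2}$ plus a multiple of a fixed smooth step supported in $(-\infty,-y_0)$. So $\xi=\Lambda f/r$ belongs to $\mathcal A_{1/2}$ and solves $\Xi\xi=f$ for all $f\in\mathcal F$.

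Checking on resolvents, we also have
$$\Lambda f(y)=\frac2\pi\int_0^1dv\int_0^\infty f'\big(y+v^2(u_0-y)+b\big)\frac{db}{\sqrt b}.\tag{S10}$$
Hence $r=1+\Lambda g'$. Away from $u$, the function $r-1$ satisfies the bounds of $\mathcal A_{3/4}$ uniformly.

## 3. Loop equations at the edge

From now on $\mathbb P$ is the law of the $b_i$ tilted by $\exp(-\beta t\sum_ig(b_i))$. The normalizing constant is denoted $Q_t[g]$. Put
$$\mu=t^{-1}\sum_i\delta_{b_i},\qquad D(y)=t(\mu-\rho)((-\infty,y]),\qquad\nu(f)=-\int f'D\,dy,$$
$$\delta(z)=\nu(R_z),\qquad s=m+\delta/t,\qquad\Delta(z)=\nu\big((g'-g'(x))R_z\big).$$
Then $\operatorname{Im}s=\mu(\operatorname{Im}R_z)$ and $s'=\mu(R_z^2)$. The quantity $P=s^2+z+2\mu(g'R_z)$ satisfies
$$tP=\delta\,(s+m)+2\nu(g'R_z)=\delta\,(2a+\delta/t)+2\Delta.\tag{S11}$$

Let $U$ be the Poisson extension of $D$. Then $U(z)=\nu(F_z)$ with $F_z=\frac12-\frac1\pi\arctan\frac{y-x}\eta\in\mathcal F$, and $|\nabla U|=|\delta|/\pi$. The function $1_{y\le x}-F_z+\eta\partial_\eta F_z$ is $O(\eta\operatorname{Im}R_z)$. This gives Pleijel's inequality
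$$|D(x)-U(z)|\lesssim t\eta\operatorname{Im}m(z)+\eta|\delta(z)|.\tag{S12}$$

Let $\nabla_\xi$ be the derivation defined by $\nabla_\xi\nu(f)=\mu(\xi f')$.

**Lemma 1.** *We have $\|D(y)\|\le C_{t,g}\log(2+|y|)$. If $G$ is a polynomial in finitely many variables $\nu(f)$, $f\in\mathcal F$, then*
$$\mathbb E\big[G\,(tP/2+\alpha s')\big]=\beta^{-1}\mathbb E\,\nabla_{R_z}G.\tag{S13}$$

*Proof.* Fix $t$. Set $\varepsilon=(t/N)^{2/3}$ and $b_i^N=(2-E_i)/\varepsilon$. Let $D_N$ be the counting function of these points, centered with the semicircle law, whose support is now $[0,4/\varepsilon]$.

For $0\le y\le2/\varepsilon$, apply (S12) above $0$ and above $y$, at height $\tilde\eta\langle y\rangle^{-1/2}/3$. Join the two points by a path that rises to height $\tilde\eta\langle y\rangle/3$. By (S3), $\|D_N(y)-D_N(0)\|\le C_t\log(2+y)$.

By (S3) again, $\sum_i\langle b_i^N\rangle^{-2}$ has sub-Gaussian tails, uniformly in $N$. The negative part of $\min_ib_i^N$ has bounded moments. This follows from (S4), with the $\chi^2$ law of $\sum E_i^2$ covering the range beyond (S4). Hence $D_N(0)$ has bounded moments. Monotonicity treats $y<0$ and symmetry treats $y>2/\varepsilon$. So $\|D_N(y)\|\le C_t\log(2+|y|)$ on $\mathbb R$.

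Together with [2], this shows that the centered statistics of functions in $\mathcal F$ converge jointly, with all moments. The tilt also has bounded moments of all orders, since $|g|\le C\langle y\rangle^{-2}$. This proves the first claim, and allows us to pass to the limit under the tilted law.

At finite $N$ the confining weight is $e^{-\beta tV}$, with $V'(y)=-\varepsilon^{-1/2}+\varepsilon^{1/2}y/2$. Integrate by parts along the vector field $(R_z(b_i^N))_i$. The result is (S13), with $s'$ replaced by $\mu_N(R_z^2)$ and $P$ replaced by
$$s_N^2+z-\varepsilon z^2/4+2\mu_N(g'R_z),\qquad s_N=\mu_N(R_z)+V'(z).$$
The semicircle part of $s_N$ tends to $-\sqrt{-z}$. Now let $N\to\infty$. ∎

Define
$$\nu_2(\xi)=\iint\partial_y\partial_{y'}\Big[\frac{\xi(y)-\xi(y')}{y-y'}\Big]D(y)D(y')\,dy\,dy'=-\int\delta(z)^2\,d\omega_\xi(z).$$
By (S11), $tP/2=\nu(\Xi R_z)+\delta^2/(2t)$. Integrating (S13) against $d\omega_\xi$ gives, for $\xi\in\mathcal A_{3/4}$ with $f=\Xi\xi\in\mathcal F$,
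$$\mathbb E[G\,\nu(f)]=\mathbb E\Big[G\Big(\alpha\mu(\xi')+\frac{\nu_2(\xi)}{2t}\Big)\Big]+\beta^{-1}\mathbb E\,\nabla_\xi G.\tag{S14}$$
All integrals converge absolutely, by (S1) and Lemma 1.

Equation (S14) also holds when $f$ is a step supported to the left of $u_0$ and $\xi=\Lambda f/r$. To see this, cut $f$ off at $-k$ and let $k\to\infty$. The corresponding $\xi$ stay bounded in $\mathcal A_{1/2}$, so dominated convergence applies. By linearity, (S14) holds for sums of the two types.

## 4. Rigidity of the pushed Coulomb gas

### 4.1 Local law

**Lemma 2.** *For all $z$,*
$$\|s(u+i)\|\lesssim1,\qquad\|P(z)\|\lesssim Lt^{-1}\Theta^2\langle z\rangle^{-1/2}.$$
*For $x\ge u_0$ and all $\eta>0$,*
$$\|\delta(z)\|\lesssim\frac1\eta\Big(1+\frac L{1+\operatorname{Im}m}\Big)+\frac{\|\Delta(z)\|}{\operatorname{Im}m}.\tag{S15}$$

*Proof.* We first smooth the force on the scale $1/t$. If $\lambda\ge1/t$, let $v=g'$. Otherwise let $v=g'+\chi\,(g'_{1/t}-g')$, where $\chi$ is a fixed cutoff near $u$, supported away from the edge. Let $\tilde P$ be $P$ with $g'$ replaced by $v$, and set
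$$T=\mu\big(|v'|+t|v-g'|+\langle y\rangle^{-2}\big),\qquad s_*=\sup_{1/t\le\eta\le1}\|s(u+i\eta)\|.$$
If $\gamma=1$, the integrand of $T$ is $\lesssim\operatorname{Im}R_{u+i}+\operatorname{Im}R_{u+i\max(\lambda,1/t)}$. Otherwise it is $\lesssim\langle y\rangle^{-2}(1+(t^{-1}+|y-u|)^{\sigma-1})$. In both cases it is bounded by a mixture, of bounded mass, of the kernels $\operatorname{Im}R_{u+i\eta}$ with $1/t\le\eta\le1$. Hence $\|T\|\lesssim s_*$.

Take $G=|\tilde P|^{q-2}\overline{\tilde P}$ in (S13). We have $\partial_{b_i}\tilde P=2t^{-1}(v'R_z-(s+v)R_z^2)(b_i)$, so Hölder's inequality gives
$$t\|P\|\lesssim t\big\|\mu(|v-g'||R_z|)\big\|+\frac{\|\operatorname{Im}s\|}\eta+\Big\|\mu\big(|v'||R_z|^2+|s+v||R_z|^3\big)^{1/2}\Big\|.\tag{S16}$$
In particular $t\|P\|\lesssim(1+\|s\|+s_*)/\eta$.

Next use $|s|^2\le|P|+|z|+2\mu(|g'||R_z|)$. For $z=u+i\eta$ with $1/t\le\eta\le1$,
$$|g'||R_z|\lesssim\operatorname{Im}R_{u+i}+\int_\eta^1\operatorname{Im}R_{u+i\eta'}\,\frac{d\eta'}{\eta'}.$$
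Hence $s_*^2\lesssim1+Ls_*$, so $s_*\lesssim L$. The same inequality at $u+i$ gives $\|s(u+i)\|\lesssim1$. At a general point, $\mu(|g'||R_z|)\lesssim\operatorname{Im}s(u+i)/\eta$ then gives $\|s\|\lesssim\langle z\rangle^{1/2}+1/\eta$. This proves the bound on $P$.

Now let $x\ge u_0$. We have $|2a+\delta/t|\ge\operatorname{Im}(s+m)\ge\operatorname{Im}m$. With (S7) this yields $|2a+\delta/t|\gtrsim\operatorname{Im}m+|\delta|/t$. By (S11),
$$\big(\operatorname{Im}m+\|\delta\|/t\big)\|\delta\|\lesssim t\|P\|+\|\Delta\|.$$
If $|z-u_0|\ge c$, then $\operatorname{Im}m\gtrsim1$ and $t\|P\|\lesssim(\operatorname{Im}m+\|\delta\|/t+L)/\eta$. This proves (S15) there.

If $|z-u_0|\le c$, use in (S16) the bounds
$$|s+v(y)|\le|a+\delta/t|+C|y-x|,\qquad\mu(|v'||R_z|^2)\lesssim T+\operatorname{Im}s/\eta,\qquad t\mu(|v-g'||R_z|)\lesssim T.$$
They give $t\|P\|\lesssim(\operatorname{Im}m+\|\delta\|/t)/\eta+L$. Since $\eta\lesssim\operatorname{Im}m$, (S15) follows again. ∎

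### 4.2 Convergence to the pushed density

Let $Z^2=\int_{\mathbb C_+}|\delta|^2\langle z\rangle^{-3/2}\Theta^{-8}d^2z$. By (S1), $|\nu_2(\xi)|\lesssim|\xi|_{1/2,9}Z^2$.

**Lemma 3.** *We have $\|Z\|\lesssim t$. For every $\epsilon>0$, $\mathbb P(Z>\epsilon t)=O(t^{-\infty})$.*

*Proof.* By (S11) and $|s+m|\ge\operatorname{Im}m$,
$$|\delta|/t\lesssim\Theta\langle z\rangle^{-1/2}|P|+\Theta^2\langle z\rangle^{-3/2}\big(1+\operatorname{Im}s(u+i)\big).$$
Let $Z_P$ be the norm of the first term, taken with the weight that defines $Z$. Lemma 2 gives $\|Z_P\|\lesssim L/t$ for every $q$, and $\|Z\|\lesssim t$. It therefore suffices to prove a deterministic statement: along any sequence of potentials and configurations with $t\to\infty$ and $Z_P\to0$, we have $Z/t\to0$.

*Step 1: the limiting equation.* Along such a sequence the analytic function $P$ tends to zero locally uniformly. Hence $s(u+i)$ is bounded, and by dominated convergence we only need $s-m\to0$ pointwise.

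Pass to a subsequence along which the parameter of the family, the function $s$ and the measure $\mu$ converge, the last one vaguely. We keep the same letters for the limits; $\lambda=0$ is now allowed. The limit satisfies $|s|^2\lesssim|z|+1/\eta$. So $\mu$ has no atoms, and
$$s^2+z+2\mu(g'R_z)=0.$$
We must show that $s=m$.

*Step 2: boundary values.* The equation can be written
$$(s+g'(x))^2=g'(x)^2-z-2\big[\mu(g'R_z)-g'(x)s(z)\big].$$
The part of $\mu$ near $x$ enters the bracket only through $(g'(y)-g'(x))R_z(y)$. So the right side extends continuously to $\mathbb R$, with real values $\Pi(x)$, except possibly at $u$ when $\lambda=0$. Wherever it extends, $\mu$ has density $\pi^{-1}\sqrt{(-\Pi)_+}$, and
$$\operatorname{Re}s(x+i0)=-g'(x)\qquad\text{for }x\in\operatorname{supp}\mu.$$

Suppose $\lambda=0$ and $\gamma>1$. The difference quotient of $g'$ is then $O(\max(|y-u|,|x-u|)^{\sigma-1})$. A bound $\mu([u-p,u+p])\lesssim p^{1-\kappa}$, with $\kappa>0$, implies $|\Pi|\lesssim|x-u|^{-\kappa}$, and hence the same bound with $\kappa/2$. Starting from $\kappa=\frac12$ we reach $\kappa<\sigma$. Dominated convergence then shows that $u$ is not exceptional.

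Suppose $\lambda=0$ and $\gamma=1$. For $x$ near $u$,
$$\Pi(x)=O(1)-\frac{2B}\beta\int\frac{d\mu(y)}{|y-x|},$$
where $y$ runs over a fixed interval on the other side of $u$.

*Step 3: behavior at infinity.* For large $|z|$ we have $|\mu(g'R_z)|\lesssim|z|^{-1}+|z|^{-2}|s|$. This follows from the rapid decay of $g'$; when $\eta<1$ one first subtracts $g'(x)$ on $|y-x|\le1$. Hence $s^2=-z+O(1/|z|)$. Since $\operatorname{Im}s>0$, we get $s-m=O(|z|^{-3/2})$.

Therefore $V(z)=\pi^{-1}\operatorname{Im}\int_{i\infty}^z(s-m)$ is harmonic, continuous up to $\mathbb R$, and zero at infinity. On $\mathbb R$ it is a primitive of $\mu-\rho$. Moreover $\pi\partial_\eta V=\operatorname{Re}(s-m)$.

*Step 4: maximum principle.* If $V\not\equiv0$, it has a positive maximum or a negative minimum on $\mathbb R$.

Let $x_*$ be the leftmost point where a positive maximum is attained. Then $x_*\in\operatorname{supp}\mu$, since $V$ is nonincreasing off the support. By Step 2 and (S6),
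$$\pi\partial_\eta V(x_*)=r(x_*)\sqrt{(u_0-x_*)_+}\ge0,$$
which contradicts Hopf's lemma.

A negative minimum is attained at some $x_*>u_0$, since $V$ is nondecreasing on $(-\infty,u_0]$. Again $x_*\in\operatorname{supp}\mu$, since otherwise $V$ would be strictly decreasing there. So $\partial_\eta V(x_*)=0$, and Hopf's lemma is again contradicted.

There remains the case $x_*=u$, with $\lambda=0$ and $\gamma=1$. On one side of $u$, extremality gives $\mu(I)\ge\rho(I)\gtrsim|I|$ for all short intervals $I$ with endpoint $u$. By Step 2, $\Pi\to-\infty$ on the other side. The density of $\mu$ is then bounded below on that side, so $\Pi\to-\infty$ on both sides. Thus $\partial_\eta V=0$ on a punctured interval around $u$. Even reflection gives a bounded harmonic function on a punctured disc. The singularity is removable, and the interior extremum forces $V$ to be constant, a contradiction. ∎

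### 4.3 Counting function

**Lemma 4.** *For every $\epsilon>0$, $\|D(y)\|\lesssim(t\langle y\rangle)^\epsilon$.*

*Proof.* Fix $0<\theta\le\frac18$. Let $\varpi(y)=(|y-u|+1/t)^\theta$ and
$$M=\|D(u)\|+\sup_y\frac{\|D(y)-D(u)\|}{\varpi(y)}.$$
This is finite by Lemma 1. We show that $M\lesssim t^\theta L^2$, which proves the lemma since $\theta$ is arbitrary. Note that $\|\delta\|\lesssim M\langle z\rangle^\theta/\eta$, and hence $\|Z\|\lesssim M$.

*Step 1: smooth statistics.* We claim that for $f$ in a bounded subset of $\mathcal F$, any $\epsilon>0$ and $t$ large,
$$\|\nu(f)\|\le\epsilon M+C_\epsilon.$$
Let $\chi$ be a cutoff around $u$ on a small fixed scale $p$. The function $\xi=(1-\chi)\Lambda f/r$ is bounded in $\mathcal A_{1/2}$, uniformly over the family.

The difference $f_1=f-\Xi\xi$ is the Hilbert transform of $\chi\,\Lambda f\sqrt{y-u_0}$. So $|f_1'|\lesssim p/(p+|y-u|)^2$, and
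$$\|\nu(f_1)\|\le M\int|f_1'|\varpi\lesssim M(p+1/t)^\theta.$$
For $F=\Xi\xi$, take $G=\nu(F)^{q-1}$ in (S14). This gives
$$\|\nu(F)\|\lesssim\|\mu(\xi')\|+\|\mu(\xi F')\|^{1/2}+\|Z^2\|/t\lesssim1+M/t+\|Z^2\|/t,$$
with constants depending on $p$. By Lemma 3, $\|Z^2\|/t\le\epsilon'\|Z\|+O(1)$ for any $\epsilon'>0$. Choosing $p$ and then $\epsilon'$ proves the claim.

*Step 2: the remainder $\Delta$.* Let $f_z=(g'-g'(x))R_z$, so that $\|\Delta\|\le M\int|f_z'|\varpi$. Take $z$ bounded and write $d=d(z)$. By (S5),
$$|f_z'(y)|\lesssim\begin{cases}d^{\sigma-2}+d^{\sigma-1}\eta|y-z|^{-2},&|y-z|\le d/4,\\[2pt]|g''(y)|\,(d+|y-u|)^{-1}+(d+|y-u|)^{\sigma-2},&|y-z|>d/4.\end{cases}$$
Thus $\int|f_z'|\varpi\lesssim d^{\sigma-1}(d+1/t)^\theta$. For large $z$, the rapid decay of $g'$ gives $\int|f_z'|\varpi\lesssim\langle z\rangle^{\theta-1}$.

Insert these bounds in (S15), using (S7) and (S9). For $x\ge u_0$ we obtain $\|\delta\|\lesssim L/\eta+MJ(z)$, where
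$$J(z)\lesssim\begin{cases}|z-u|^{\theta-1}\big/\log(1/|z-u|),&1/t\lesssim|z-u|\le c,\\[2pt]C_p\,|z-u_0|^{-1/2}\langle z\rangle^{\theta-1},&|z-u|\ge p.\end{cases}$$
In the first line the logarithm comes from $d^\sigma$ if $\sigma>0$, and from $\operatorname{Im}m$ if $\gamma=1$.

*Step 3: integration along paths.* Apply (S12) at the height $t^{-1}\langle x\rangle^{-1/2}$, where $t\eta\operatorname{Im}m\lesssim L$. Then integrate $|\nabla U|=|\delta|/\pi$ along the following paths.

(a) For $|x-u|\le p$, go up from $x$ to the height $|x-u|+1/t$, then across, then down to $u$. This gives
$$\|D(x)-D(u)\|\lesssim L^2+\frac{M\varpi(x)}{\log(1/(p+1/t))}.$$
Fix $p$ so that the last term contributes at most $M\varpi(x)/10$.

(b) For $x>X$, go up to $x+ix$, then along the diagonal to a fixed point, where $\|U\|\lesssim M$. This gives $\|D(x)-D(u)\|\lesssim L\log(tx)+M$. Fix $X$ so that the last term contributes at most $M\varpi(x)/10$.

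(c) For $x=u$, or for $u_0\le x\le X$ with $|x-u|\ge p$, go up to a small fixed height $\eta_1$. This gives
$$\|D(x)-U(x+i\eta_1)\|\lesssim L^2+C_pM\eta_1^\theta.$$
Step 1 applies to $U(x+i\eta_1)$. Hence $\|D(x)\|\le C_\epsilon L^2+\epsilon M$ for any $\epsilon>0$. The same bound holds for $x<u_0$, because there $0\le D(x)\le D(u_0)$.

Take $\epsilon$ small compared with $p^\theta$. Since $\varpi\ge t^{-\theta}$, the three cases give $M\le Ct^\theta L^2+M/2$. ∎

### 4.4 Removal of the truncation

**Lemma 5.** *We have $\log Q_t[\phi]=\log Q_t[g]+O(t^{-\infty})$, uniformly over both families.*

*Proof.* Let $-y_0<b'<b$, with $b$ a fixed distance below all the edges $u_0$. Choose a smooth $f$ with $1_{(-\infty,b']}\le f\le1_{(-\infty,b]}$. Then $\xi=\Lambda f/r$ is supported in $(-\infty,b]$. So $\mu(\xi')=\nu(\xi')/t$, and both $\nu(\xi')$ and $\nu_2(\xi)$ vanish when $b_1>b$.

By (S14) with $G=1$, Lemma 4 and Hölder's inequality,
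$$\mathbb P(b_1\le b')\le\mathbb E\,\nu(f)\lesssim t^{-1/2}\,\mathbb P(b_1\le b)^{1-1/q}.$$
Iterating this finitely many times, with $q$ large, gives $\mathbb P(b_1<-y_0)=O(t^{-\infty})$. Finally, since $g\le\hat g$ with equality on $[-y_0,\infty)$,
$$Q_t[g]\,\mathbb P(b_1\ge-y_0)\le Q_t[\phi]\le Q_t[g].\qquad∎$$

## 5. Details for the Section "Smooth walls"

### 5.1 Expansion of the moments

In family (A), we claim that for all $I,p\ge0$ there is $k$ such that, for $f_j\in\mathcal A_{1/2}$,
$$\mathbb E\prod_{j=1}^p\nu(f_j)=\sum_{i<I}t^{-i}c_{i,p}(f_1,\dots,f_p)+O\Big(t^{-I+1/2}\prod_j|f_j|_{1/2,k}\Big).$$
The $c_{i,p}$ are multilinear forms, bounded by products of such seminorms.

For $I=0$ this is Lemma 4. Let $\xi=\Lambda f_1/r$ and $G=\prod_{j\ge2}\nu(f_j)$, and let $G_j$ be $G$ without its factor $\nu(f_j)$. Then (S14) reads
$$\begin{aligned}\mathbb E[\nu(f_1)G]={}&\alpha\rho(\xi')\,\mathbb EG+\frac1\beta\sum_{j\ge2}\rho(\xi f_j')\,\mathbb EG_j\\&+\frac1t\,\mathbb E\Big[\alpha\nu(\xi')G-\frac G2\int\nu(R_z)^2d\omega_\xi+\frac1\beta\sum_{j\ge2}\nu(\xi f_j')G_j\Big].\end{aligned}\tag{S17}$$
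The first line involves fewer factors. The second needs one order less, and its $z$-integral converges by (S1) and (S2). The claim follows by induction on $I$, and then on $p$.

In family (B) the seminorms of $1/r$ are bounded by powers of $1/\lambda$. The same proof applies, with an extra factor $\lambda^{-k}$ in the bounds.

### 5.2 The first coefficients

Let a dot denote the derivative along either family, and let $\xi=\Lambda\dot g/r$. Then
$$(\log Q_t[g])^{\displaystyle\cdot}=-\beta t^2\rho(\dot g)-\beta t\,\mathbb E\,\nu(\dot g).\tag{S18}$$
We identify the first three orders.

*Order $t^2$.* The primitive of $\rho$ is $F(y)=\frac1{2\pi}\int_{u_0}^yH(y')(y-y')^{-1/2}dy'$. By Fubini's theorem and (1),
$$\beta\rho(\dot g)=-\beta\int\dot g'F=-\frac\beta4\int_{u_0}^\infty H\dot H=\dot\Sigma.$$

*Order $t$.* By (S10), $\dot F=\rho\xi$ and $\dot u_0=-\xi(u_0)$. Hence
$$\dot S=\int(\rho\xi)'(1+\log\rho)=\rho(\xi').$$
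By (S17), the term of order $t$ in (S18) is $-\beta\alpha\rho(\xi')=(\frac\beta2-1)\dot S$.

*Order $1$.* Measure $y$ from the edge. For $f_A=1/(y+A^2)$, direct integration gives
$$\frac1\pi\int_0^\infty\Lambda f_A\,f_{A'}'\sqrt y\,dy=\frac1{2AA'(A+A')^2}=\mathcal E(f_A,f_{A'}),\qquad\frac1\pi\int_0^\infty\frac{\Lambda f_A}{\sqrt y}\,dy=-f_A(0).$$
These identities extend to $\mathcal A_{1/2}$ by analytic continuation and (S1). Therefore (S17) gives
$$c_{0,1}=\alpha\mathcal N,\qquad c_{0,2}=\alpha^2\mathcal N\otimes\mathcal N+\beta^{-1}\mathcal E,\qquad\mathcal N(f)=\tfrac12f(0)-\mathcal E(f,\ell).$$
Write $\mathsf D\xi(y,y')=\frac{\xi(y)-\xi(y')}{y-y'}=-\int R_z(y)R_z(y')\,d\omega_\xi$. The term of order $1$ in (S18) is
$$-\beta\alpha^2\Big[\mathcal N(\xi')+\tfrac12(\mathcal N\otimes\mathcal N)(\mathsf D\xi)\Big]-\tfrac12\mathcal E(\mathsf D\xi).\tag{S19}$$

Let $\tilde\xi=\xi-\xi(0)$. In the moving coordinate, the equation $\dot\rho=(\rho\xi)'$ becomes
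$$\dot\ell=\xi'+\frac{\tilde\xi}{2y}+\tilde\xi\ell',\qquad\text{so that}\qquad\dot\ell(0)=\tfrac32\xi'(0).$$
For $\xi=f_A$ we have $\mathcal E(\mathsf D\xi)=-1/(8A^4)=\xi'(0)/8$. By (S1), $\mathcal E(\mathsf D\xi)=\xi'(0)/8=\dot\ell(0)/12$ in general.

Next, $\mathcal E(f,\ell)=\int f\varsigma\,dy$ with $\varsigma=-\pi^{-1}(\sqrt y\,\Lambda\ell)'$. Differentiating $\Xi(\Lambda\ell/r)=\ell$ on the support gives $\ell'(y)=-{\rm p.v.}\int\varsigma(y')(y-y')^{-1}dy'$. Now $\varsigma\in L^{3/2}$ and $\tilde\xi\varsigma\in L^3$, so the antisymmetry of the Hilbert transform yields
$$\tfrac12\iint\mathsf D\xi\,\varsigma\varsigma=-\int\tilde\xi\ell'\varsigma.$$
The bracket in (S19) therefore equals
$$\tfrac58\xi'(0)-\mathcal E\Big(\xi'+\frac{\tilde\xi}{2y}+\tilde\xi\ell',\ \ell\Big)=\Big[\tfrac5{12}\ell(0)-\tfrac12\mathcal E(\ell,\ell)\Big]^{\displaystyle\cdot}.$$
Since $\beta\alpha^2=(\beta-2)^2/(4\beta)$, the expression (S19) is $\dot{\mathcal C}$.

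Integrate (S18) over $\tau\in[0,1]$, using the expansion of Section 5.1. At $\tau=0$ the quantities $\log Q_t,\Sigma,S,\mathcal C$ all vanish. With Lemma 5, this proves Theorem 1. ∎

## 6. Details for the Section "Monomial soft walls"

In family (B), put
$$\mathcal R(\lambda)=\log Q_t[g]+t^2\Sigma_\lambda-\Big(\frac\beta2-1\Big)tS_\lambda.$$
By (S18) and (S14),
$$\mathcal R'=-\beta t\big(\mathbb E\,\nu(\dot g)-\alpha\rho(\xi')\big)=\beta\int\mathbb E\big[\alpha\delta'+\tfrac12\delta^2\big]\,d\omega_\xi.\tag{S20}$$

### 6.1 Large smoothing scales

Section 5 gives $\mathcal R'=\dot{\mathcal C}+O(t^{-1/2}\lambda^{-k})$ for some $k\ge1$. The wall $\phi_{\lambda_*}$ is admissible, so Theorem 1 applies to it. With $\kappa=1/(4k)$ we obtain
$$\mathcal R(\lambda)=\mathcal C_\lambda+O(t^{-1/4})\qquad(t^{-\kappa}\le\lambda\le\lambda_*).$$
It remains to show that $\mathcal R$ varies by $o(1)$ on $(0,t^{-\kappa}]$, and that the coefficients are continuous at $\lambda=0$.

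### 6.2 The transport field and the case $\gamma>1$

Let $K(y)=\log(1+e^y)-y/(1+e^{-y})$. This function decays exponentially, and $\partial_\lambda\phi_\lambda=\phi_0''*K(\cdot/\lambda)$. Hence, on all of $\mathbb R$,
$$|\dot g^{(j)}|\lesssim\lambda^{\sigma+1/2}d^{-1/2-j}.$$
Apply (S1) with $h=d$ in $\Lambda\dot g=-\int R_z(u_0-z)^{-1/2}d\omega_{\dot g}$. Split the integral according to whether $d(z)$ is smaller than, comparable to, or larger than $d(y)$. This gives the same bounds for $\Lambda\dot g$. Using (S9) for the derivatives of $r$, we get
$$|\xi^{(j)}|\lesssim\frac{\lambda^{\sigma+1/2}}{r\,d^{1/2+j}},\qquad|d\omega_\xi|\lesssim\frac{\lambda^{\sigma+1/2}}{r(x)\,d^{3/2}}\Big(\frac\eta d\Big)^nd^2z.\tag{S21}$$
Away from $u$, the field $\xi$ is also $O(\lambda^{\sigma+1/2})$ in $\mathcal A_{3/4}$.

By Lemma 4, the expectation in the last member of (S20) is $O((t\langle z\rangle)^\epsilon\eta^{-2})$. So $|\mathcal R'|\lesssim t^\epsilon\lambda^{\sigma-1}$. If $\gamma>1$, the variation of $\mathcal R$ on $(0,t^{-\kappa}]$ is $O(t^{\epsilon-\kappa\sigma})=o(1)$.

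### 6.3 The linear wall

Let $\gamma=1$, $\lambda\le t^{-\kappa}$ and $q=4$. Put $N(z)=(d(z)/\lambda)^{1/8}$ and
$$X=\sup_z\frac{\eta\|\delta(z)\|}{N(z)}.$$
We claim that $X\lesssim1$. Let $\mathcal D=\{|z-u|\le t^{-\kappa/2}\}$. By Lemma 4, $X$ is finite, and the supremum outside $\mathcal D$ is $O(1)$.

On the disc $2\mathcal D$ of twice the radius, $\operatorname{Im}m\gtrsim L$ by (S9). Apply (S1) to $g'$ with $h=d$. The identity $R_wR_z=(R_w-R_z)/(w-z)$ gives
$$\nu(g'R_z)=\widetilde{g'}(z)\,\delta(z)+\int\frac{\delta(w)}{w-z}\,d\omega_{g'}(w).$$
Therefore
$$\|\Delta(z)\|\lesssim\|\delta(z)\|+X\int\frac{N(w)\,d^2w}{d(w)^2|w-z|}\lesssim\frac{XN(z)}\eta.$$
Now (S15) gives $X\lesssim1+X/L$, which proves the claim.

On $2\mathcal D$ we thus have $\|\Delta\|\lesssim N/\eta$. Cauchy's estimate gives $\|\delta^{(j)}\|\lesssim N\eta^{-1-j}$, and (S9) gives $|m^{(j)}|\lesssim\eta^{-j}$ for $j\ge1$. By (S11), the loop equation (S13) reads
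$$\mathbb E\big[G\,(a\delta+\Delta+\delta^2/(2t)+\alpha s')\big]=\beta^{-1}\mathbb E\,\nabla_{R_z}G.$$
Take $G=1$, and then $G=\delta(z)$, for which $\nabla_{R_z}G=-s''/2$. Since $|a|\gtrsim L$,
$$\eta|\mathbb E\delta|+\eta^2|\mathbb E\delta^2|\lesssim\frac{N^3}L\Big(1+\frac1{t\eta}\Big).$$
By Cauchy's estimate, $\eta^2|\mathbb E\delta'|$ obeys the same bound on $\mathcal D$.

Insert this in (S20). Use (S21), with $r\gtrsim L$ on $\mathcal D$, and use $X\lesssim1$ outside $\mathcal D$. The result is
$$|\mathcal R'|\lesssim\frac1{L^2\lambda}\Big(1+\frac1{t\lambda}\Big)+\lambda^{1/4}t^{5\kappa/8}.$$
The integral of the right side over $1/(tL)\le\lambda\le t^{-\kappa}$ is $O(1/L)$.

For $\lambda\le1/(tL)$ we use the first form of (S20). The bound $X\lesssim1$ and (S1) give $\|\nu(\dot g)\|\lesssim1$. By (S21), $|\rho(\xi')|\lesssim1$. So $|\mathcal R'|\lesssim t$, and this range also contributes $O(1/L)$.

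### 6.4 The limit $\lambda\to0$

The quantities $\Sigma_\lambda$, $S_\lambda$ and $r(u_0)$ converge to their values at $\lambda=0$. This follows from $H_\lambda=H_0*\psi_\lambda$, from (S8) and (S9), and from the uniform bound $\rho-\rho_{\rm Ai}=O(y^{-3/2})$ at infinity.

Away from $u$, the function $\ell$ converges with all its derivatives, and it is bounded in $\mathcal A_{3/4}$. Near $u$, the function $\log(\pi\rho)$ is the boundary value of $\log\operatorname{Im}m$. By (S9), the gradient of the latter is
$$O\big(|z-u|^{\sigma-1}\big)\quad\text{if }\gamma>1,\qquad O\Big(\frac1{|z-u|\log(1/|z-u|)}\Big)\quad\text{if }\gamma=1.$$
Both bounds are square integrable in the plane. So $\log\operatorname{Im}m$ converges in the Sobolev space $H^1$ of a half-disc, and its trace converges in $H^{1/2}$. Hence $\mathcal E(\ell,\ell)$ converges to its value at $\lambda=0$, which is finite. Thus $\mathcal C_\lambda\to\mathcal C_0$.

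With Lemma 5, this proves Theorem 2 uniformly in $0<\lambda\le\lambda_*$. For fixed $t$, dominated convergence gives $Q_t[\phi_\lambda]\to Q_t[\phi_0]$, which covers $\lambda=0$. ∎

## 7. Details for the Section "Fermi wall and the KPZ equation"

Apply Theorem 2 with $\gamma=1$ and $\lambda=1/t$. We have $\mathcal C_\lambda\to\mathcal C_0$. By (S9) and (S21), $\dot S=-\int\xi\rho'\to0$ as $\lambda\to0$. So $t(S_{1/t}-S_0)\to0$, and it only remains to expand $\Sigma_\lambda$.

For $\lambda=0$ we have $H'=1+\frac{2B}{\beta\pi}(u-y)^{-1/2}$ on $y<u$, and $H'=1$ on $y>u$. By (2), as $y\to u$,
$$\rho(y)=\frac{\sqrt{z_0}}\pi+\frac B{\beta\pi^2}\log\frac{4z_0}{|y-u|}+o(1).$$
By (S8), as $(\lambda,y)\to(0,u)$ the density for $\lambda>0$ is the convolution of this expression with $\psi_\lambda$, up to $o(1)$. Also $\dot\Sigma=B\int K((y-u)/\lambda)\rho(y)\,dy$ and $\int K=\pi^2/3$. Therefore
$$\dot\Sigma=\lambda\Big[\frac{\pi B\sqrt{z_0}}3+\frac{B^2}{3\beta}\Big(\log\frac{4z_0}\lambda-J_0\Big)\Big]+o(\lambda),\qquad J_0=\frac3{\pi^2}\iint K(y)\psi(y')\log|y-y'|\,dy\,dy'.$$

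The Fourier transforms are $\hat\psi(k)=\pi k/\sinh\pi k$ and $\hat K=-\hat\psi'/k$. An integration by parts for $\operatorname{Re}w>2$, followed by analytic continuation, gives
$$\frac3{\pi^2}\int_0^\infty\hat K\hat\psi\,k^{w-1}dk=6(w-2)\,\frac{\Gamma(w)\zeta(w-1)}{(2\pi)^w}=\frac1w-\frac12-\gamma_E-12\zeta'(-1)-\log2\pi+O(w),$$
where $\gamma_E$ is Euler's constant. Since $\log|y|=-\gamma_E+\int_0^\infty(1_{k<1}-\cos ky)\,dk/k$, it follows that
$$J_0=\tfrac12+12\zeta'(-1)+\log2\pi.$$
Integrating in $\lambda$,
$$\Sigma_\lambda-\Sigma_0=\lambda^2\Big[\frac{\pi B\sqrt{z_0}}6+\frac{B^2}{6\beta}\Big(\log\frac{2z_0}{\pi\lambda}-12\zeta'(-1)\Big)\Big]+o(\lambda^2).$$
Setting $\lambda=1/t$ proves Corollary 3. ∎
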